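\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Ep}{\mathbb E}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\thet}{\boldsymbol\theta}
\newcommand{\thetao}{\boldsymbol\theta_0}
\newcommand{\that}{\widehat{\boldsymbol\theta}_n}
\newcommand{\score}{\dot{\boldsymbol\ell}}
\newcommand{\Xv}{\mathbf X}
\newcommand{\xv}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Efficiency of Maximum Likelihood in Definable Models\\ with Moving Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

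\begin{document}
\maketitle

\begin{abstract}
With two or more parameters, differentiability in quadratic mean does not make
the maximum likelihood estimator efficient. When the support moves with the
parameter, as in extreme-value models, the missing argument has been supplied
one family at a time. We give it for all densities that are definable in an
o-minimal structure, a class that contains every density written with algebraic
operations, exponentials, logarithms and case distinctions. Suppose that the
density is continuous in the parameter and has, locally, an integrable envelope,
and that the Fisher information is locally integrable. Then the maximum
likelihood estimator over a compact set is asymptotically efficient, and Wilks'
theorem holds, at almost every identifiable interior point with nonsingular
information. The number of parameters and the shape of the support are
arbitrary, and only two moments of the score are used. For models with infinite
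information, a Hellinger exponent greater than one replaces the
Ibragimov--Has'minskii condition of an exponent greater than the dimension.
Examples show that neither definability nor the exceptional null set can be
omitted. For the $r$-largest generalized extreme-value model there is no
exceptional set: we obtain efficiency for every shape $k_0<1/2$ and the
non-regular rates for $1/2\le k_0<1$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the support of a density depends on its parameter, the log-density can be
$-\infty$ arbitrarily close to the true value, and the textbook proofs that the
maximum likelihood estimator (MLE) is efficient do not apply. The generalized
extreme-value (GEV) family is the standard example. \citet{Smith1985} studied
univariate families with one moving endpoint; see also
\citet{Woodroofe1972,Woodroofe1974} and \citet{ChengTraylor1995}.
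\citet{BucherSegers2017} pointed out a gap in Smith's proof of asymptotic
normality, where a supremum of expectations is controlled but the expectation of
a supremum is needed. They gave a complete proof for the GEV family and remarked
that they knew of no general theory. Recently, \citet{ParkShinPark2026} proved
that the $r$-largest GEV ($r$GEV) model is differentiable in quadratic mean (DQM)
exactly when its shape satisfies $k<1/2$. They stress that this is a property of
the model, and they leave the estimator to later work.

For a single parameter, conditions on the Hellinger distance are enough to
control the MLE \citep{LeCam1970}. For $d\ge2$ parameters, the available theorems
ask for more. The Lipschitz condition of \citet[Theorem~5.39]{vanderVaart1998}
excludes a moving support. The method of \citet{IbragimovHasminskii1981} needs a
moment bound on the increments of the likelihood ratio with an exponent greater
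than $d$. In a regular model this means, in effect, more than $d$ moments of the
score, or $k<1/d$ for GEV-type boundaries. Proposition~2.1 of
\citet{BucherSegers2017} assumes root-$n$ consistency, a bound on the mass near
the boundary and a Lipschitz condition away from it, all of which must be proved
for the family at hand. Entropy methods
\citep{BirgeMassart1993,vandeGeer1993} give rates, but the exact rate requires a
local entropy bound, which is again a statement about suprema.

We ask whether these additional conditions are needed for models that are given
by a formula. Our starting point is a device of \citet{ParkShinPark2026}: for a
fixed observation, a segment in the parameter space crosses the boundary of the
support only finitely often. They use it for the square-root density and the
information identity, and they suggest that it extends to other supports
described by finitely many inequalities. The general setting for such finiteness
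is o-minimality. We apply it to all level sets of the likelihood and to all
their coordinate slices.

We prove that in a continuous definable model with an integrable envelope and
locally integrable Fisher information, the supremum over the parameter can be
moved inside the DQM integral at almost every point (Theorem~\ref{thm:strong}).
At those points the MLE has the classical asymptotic theory
(Theorem~\ref{thm:mle}). There is a parallel result for non-regular models, under
a Hellinger condition that does not involve $d$ (Theorem~\ref{thm:nonregular}).
The exceptional set can often be removed (Proposition~\ref{prop:exceptional}),
but not always, and without definability the conclusion can fail at every point
(Proposition~\ref{prop:sharp}).

Two of the tools are classical. The slicing inequality in Lemma~\ref{lem:slice}
is a variant of the lower bound for the variations of a set in the theory of
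\citet{Vitushkin1955} and \citet{Ivanov1975}; see \citet{YomdinComte2004}. The
passage from local envelopes to estimators follows \citet{Pollard1985} and
\citet{KimPollard1990}. What is new is
(i) a bound on the local oscillation of a likelihood by its oscillation along
lines and a remainder of codimension two;
(ii) the proof that this remainder is negligible in quadratic mean at almost
every parameter, so that the local envelopes need not be assumed; and
(iii) a version of the bound for the modulus of continuity, which treats
non-regular models with a different rate in each coordinate.

Section~\ref{sec:model} describes the class of models and
Section~\ref{sec:results} gives the results. Section~\ref{sec:applications}
applies them to $r$-largest models. The main proofs are in
Section~\ref{sec:proofs}; the applications and the counterexamples are verified
in the appendices.

\section{Definable models}
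\label{sec:model}

An \emph{o-minimal structure} is a class of subsets of the spaces $\R^j$,
$j\ge1$, that contains all sets given by polynomial inequalities, is closed under
Boolean operations, Cartesian products and projections, and contains no subsets
of $\R$ other than finite unions of points and intervals. We fix one such
structure. Its members are called \emph{definable}, and so are functions with a
definable graph. All our applications use the structure $\R_{\rm an,exp}$
generated by the exponential function and by real-analytic functions restricted
to compact boxes \citep{DriesMacintyreMarker1994}. We need the following facts
\citep[Chapters~1, 3 and~5--7]{vandenDries1998}.
\begin{enumerate}[label=(D\arabic*)]
\item A set described by a first-order formula in definable sets is definable.
A definable set is Borel and has finitely many connected components, each of
them path connected.
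\item If all fibres of a definable set are countable, then they are finite and
of bounded cardinality.
\item A definable function on an open set is continuously differentiable outside
a relatively closed Lebesgue null set, which is finite in the case of one
variable.
\item The fibres of a definable set form a Vapnik--Chervonenkis (VC) class
\citep{Laskowski1992}.
\end{enumerate}

Let $\Theta\subset\R^d$ be open, let $\nu$ be any $\sigma$-finite Borel measure on
$\R^q$, and let $p_{\thet}$, $\thet\in\Theta$, be probability densities with
respect to $\nu$, with laws $P_{\thet}$. A \emph{box} is a product of
nondegenerate compact intervals, and $aQ$ is the box $Q$ dilated by $a$ about its
centre. We assume that, for every box $U\subset\Theta$,
\begin{enumerate}[label=(A\arabic*)]
\item $(\thet,\xv)\mapsto p_{\thet}(\xv)$ is definable on $U\times\R^q$;
\item $\thet\mapsto p_{\thet}(\xv)$ is continuous on $U$ for $\nu$-almost every $\xv$;
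\item $\int\sup_{\thet\in U}p_{\thet}\,d\nu<\infty$.
\end{enumerate}
Condition (A1) holds for every density built in finitely many steps from
algebraic operations, $\exp$, $\log$ and case distinctions by inequalities. Since
$U$ is compact, an analytic normalizing constant is allowed. Factors that depend
only on $\xv$, such as the law of a covariate, can be absorbed into $\nu$.
Conditions of the type (A2) and (A3) are needed already for consistency
\citep{Ferguson1982}.

Put $s_{\thet}=p_{\thet}^{1/2}$. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$
and $H(\thet,\thet')=\|s_{\thet}-s_{\thet'}\|_\nu$ for the Hellinger distance. Let
$\dot s_{\thet}(\xv)$ be the gradient of $s_{\thet}(\xv)$ in $\thet$ at points of
differentiability, and zero elsewhere; it vanishes where $s_{\thet}(\xv)=0$. The
score is $\score_{\thet}=2\dot s_{\thet}/s_{\thet}$, with $0/0=0$, and the Fisher
information is $I(\thet)=\Ep_{\thet}\score_{\thet}\score_{\thet}^T$. In the regular
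case we also assume that, for every box $U\subset\Theta$,
\begin{enumerate}[label=(A4)]
\item $\int_U\Ep_{\thet}\|\score_{\thet}\|^2\,d\thet<\infty$.
\end{enumerate}
This holds whenever the information is finite and continuous.

Let $\Xv_1,\ldots,\Xv_n$ be independent with law $P_{\thetao}$, and put
\[
\Lambda_n(\thet)=\sum_{i=1}^n\log\frac{p_{\thet}(\Xv_i)}{p_{\thetao}(\Xv_i)},
\qquad
\bm\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\score_{\thetao}(\Xv_i).
\]
Throughout, $K\subset\Theta$ is a compact set with $\thetao$ in its interior, and
$\that$ is a measurable maximizer of $\Lambda_n$ over $K$. We discard the null set
of $\xv$ for which (A2) fails, so that all suprema below are measurable. The
letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Main results}
\label{sec:results}

Call the model \emph{strongly DQM} at $\thetao$ if $\dot s_{\thetao}$ is square
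integrable and
\begin{equation}
\int\sup_{\|\bm h\|\le\eps}
\bigl(s_{\thetao+\bm h}-s_{\thetao}-\bm h^T\dot s_{\thetao}\bigr)^2d\nu=o(\eps^2),
\qquad\eps\downarrow0.
\label{eq:strong}
\end{equation}
With the supremum outside the integral, this would be ordinary DQM.

\begin{theorem}[Strong differentiability]
\label{thm:strong}
Under (A1)--(A4), the model is strongly DQM at Lebesgue-almost every
$\thetao\in\Theta$.
\end{theorem}

\begin{theorem}[Efficiency of maximum likelihood]
\label{thm:mle}
Assume (A1)--(A3), and let the model be strongly DQM at $\thetao$; under (A4),
this is so for almost every $\thetao$. Suppose that $I(\thetao)$ is nonsingular
and that $P_{\thet}\ne P_{\thetao}$ for $\thet\in K\setminus\{\thetao\}$.
\begin{enumerate}[label=(\roman*)]
\item Uniformly for $\bm u$ in bounded sets,
$\Lambda_n(\thetao+\bm u/\sqrt n)=\bm u^T\bm\Delta_n-\frac12\bm u^TI(\thetao)\bm u+o_p(1)$.
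\item The MLE is asymptotically efficient:
\begin{equation}
\sqrt n(\that-\thetao)=I(\thetao)^{-1}\bm\Delta_n+o_p(1),
\label{eq:efficient}
\end{equation}
and hence $\sqrt n(\that-\thetao)\rightsquigarrow N_d\{0,I(\thetao)^{-1}\}$.
\item If $\psi:\Theta\to\R^l$ is continuously differentiable and its derivative
at $\thetao$ has rank $l$, then
\[
2\bigl[\Lambda_n(\that)-\sup\{\Lambda_n(\thet):\thet\in K,\ \psi(\thet)=\psi(\thetao)\}\bigr]
\rightsquigarrow\chi^2_l .
\]
\end{enumerate}
\end{theorem}

When the information is infinite, each coordinate may have its own rate. Call
positive functions $\delta_i(\thet,\eps)$, where $1\le i\le d$, $\thet\in\Theta$ and
$0<\eps\le1$, an \emph{admissible scale} if for every box $U\subset\Theta$ there
are $C$ and $\alpha>1$ such that, whenever the parameter values shown lie in $U$,
\begin{enumerate}[label=(S\arabic*)]
\item $\delta_i(\thet,\eps)/\eps$ is at most $1$ and nondecreasing in $\eps$;
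\item $\delta_i(\thet',2\eps)\le C\delta_i(\thet,\eps)$ for
$\|\thet'-\thet\|\le\eps\le1/2$;
\item $H^2\{\thet,\thet+t\delta_i(\thet,\eps)\bm e_i\}\le C\eps^2|t|^\alpha$ for
$|t|\le1$.
\end{enumerate}
For example, suppose that $H^2(\thet,\thet+t\bm e_i)\le C|t|^{\alpha_i(\thet)}$
locally uniformly, with locally Lipschitz exponents $\alpha_i(\thet)\in(1,2]$.
Then $\delta_i=\eps^{2/\alpha_i(\thet)}$ is admissible. The borderline bound
$Ct^2\log(e/|t|)$ leads to $\delta_i=\eps\{\log(e/\eps)\}^{-1/2}$.

Let $Q(\thet,\eps)$ be the box with centre $\thet$ and half-sides
$\delta_i(\thet,\eps)$. For a box $Q$ with half-sides $\delta_i$, put
\[
W(Q,\eta)(\xv)=\sup\bigl\{|s_{\thet}(\xv)-s_{\thet'}(\xv)|:\
\thet,\thet'\in Q,\ |\theta_i-\theta_i'|\le\eta\delta_i\text{ for all }i\bigr\}.
\]
The counterpart of \eqref{eq:strong} is
\begin{equation}
\lim_{\eta\downarrow0}\ \limsup_{\eps\downarrow0}\
\eps^{-1}\bigl\|W\{Q(\thetao,\eps),\eta\}\bigr\|_\nu=0 .
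\label{eq:modulus}
\end{equation}
Let $D_n=\operatorname{diag}\{\delta_i(\thetao,n^{-1/2})\}$ and
$Z_n(\bm u)=\exp\Lambda_n(\thetao+D_n\bm u)$.

\begin{theorem}[Non-regular models]
\label{thm:nonregular}
Assume (A1)--(A3). For every admissible scale, \eqref{eq:modulus} holds at almost
every $\thetao\in\Theta$. At any $\thetao$ where (S1) and \eqref{eq:modulus} hold,
the following are true.
\begin{enumerate}[label=(\roman*)]
\item The processes $Z_n$ are asymptotically tight in $C([-M,M]^d)$ for every $M$.
\item If $H(\thet,\thetao)\ge c\eps$ for all small $\eps$ and all
$\thet\in K\setminus Q(\thetao,\eps)$, then $D_n^{-1}(\that-\thetao)=O_p(1)$.
\item If, in addition, the finite-dimensional laws of $Z_n$ converge to those of
a process $Z$ whose continuous version has almost surely a unique maximizer, then
$D_n^{-1}(\that-\thetao)\rightsquigarrow\arg\max Z$.
\end{enumerate}
\end{theorem}

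By (S3), the points $\thetao$ and $\thetao+D_n\bm e_i$ are at Hellinger distance
$O(n^{-1/2})$. The two-point bound therefore shows that no estimator improves on
the rate in (ii), locally uniformly, in any coordinate.

\begin{proposition}[The exceptional set]
\label{prop:exceptional}
Let $\nu$ be Lebesgue measure and assume (A1)--(A3).
\begin{enumerate}[label=(\roman*)]
\item Write $\thet=(\bm\tau,\bm\beta)$, where either part may be absent, and
suppose that $p_{(\bm\tau,\bm\beta_0)}(\xv)=f(\xv-A\bm\tau)$ for a matrix $A$.
Suppose that $\thet\mapsto s_{\thet}(\xv)$ is differentiable at $\thetao$ for almost
every $\xv$, and that for some $\Gamma\in L^2(\nu)$ and all $\thet$ near $\thetao$,
\begin{equation}
|s_{(\bm\tau,\bm\beta)}-s_{(\bm\tau,\bm\beta_0)}|\le\Gamma\,\|\bm\beta-\bm\beta_0\|.
\label{eq:beta-lipschitz}
\end{equation}
If the location family $f(\xv-A\bm\tau)$ has finite Fisher information, then the
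full model is strongly DQM at $\thetao$. If the location family has an admissible
scale that does not depend on $\bm\tau$, then \eqref{eq:modulus} holds at
$\thetao$, with $\delta_i=\eps$ in the coordinates of $\bm\beta$.
\item Suppose that (A4) holds and that the functions in (A1) are globally
subanalytic, for example semialgebraic. Then the exceptional set of
Theorem~\ref{thm:strong} is locally a finite union of manifolds of dimension less
than $d$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Sharpness]
\label{prop:sharp}
Among identifiable models that are DQM everywhere, with continuous nonsingular
information, there exist
\begin{enumerate}[label=(\roman*)]
\item a model with $d=2$ that satisfies (A2)--(A4), has positive densities that
are infinitely differentiable in $\thet$, and violates \eqref{eq:efficient} at
every $\thetao$;
\item a model with $d=3$ that satisfies (A1)--(A4) and violates
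\eqref{eq:efficient} at $\thetao=\bm0$.
\end{enumerate}
\end{proposition}

\section{What follows for $r$-largest models?}
\label{sec:applications}

We use the notation of \citet{ParkShinPark2026}. For $\thet=(\mu,\sigma,k)$ let
$T_{\thet}(x)=\{1-k(x-\mu)/\sigma\}^{1/k}$, read as a limit at $k=0$, and put
$T_j=T_{\thet}(x_j)$. The $r$GEV density is
\begin{equation}
p_{r,\thet}(\xv)=\sigma^{-r}e^{-T_r}\prod_{j=1}^rT_j^{1-k}
\label{eq:rgev}
\end{equation}
if $x_1>\cdots>x_r$ and $k(x_j-\mu)<\sigma$ for all $j$, and zero otherwise. For
$k>0$ the upper endpoint is $\omega=\mu+\sigma/k$. The $r$-largest kappa density
\citep{ShinPark2023} has a second shape parameter $h$. For $h>0$ it is obtained
from \eqref{eq:rgev} on replacing $e^{-T_r}$ by
$(1-hT_r)_+^{1/h-r}\prod_{j=1}^{r-1}(1-jh)$, so that both ends of its support
may move.

\begin{corollary}[The $r$GEV model]
\label{cor:rgev}
Let $r\ge1$ be fixed.
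\begin{enumerate}[label=(\roman*)]
\item For every $\thetao$ with $k_0<1/2$ and every $K\subset\{\sigma>0,\ k<1\}$, the
conclusions of Theorem~\ref{thm:mle} hold.
\item For every $\thetao$ with $1/2\le k_0<1$ and every
$K\subset\{\sigma>0,\ 0<k<1\}$, the estimators of $\sigma$ and $k$ are root-$n$
consistent, and
\[
\widehat\omega_n-\omega_0=
\begin{cases}
O_p\{(n\log n)^{-1/2}\},&k_0=1/2,\\
O_p(n^{-k_0}),&1/2<k_0<1.
\end{cases}
\]
\end{enumerate}
\end{corollary}

For $r=1$ and $K\subset\{k<1/2\}$, the efficiency in (i) is due to
\citet{BucherSegers2017}, and the rates in (ii) are those given by
\citet{Smith1985} for $r=1$. By (i), the limit law of the MLE has the efficient
standard deviations tabulated by \citet{ParkShinPark2026}, and profile-likelihood
intervals for return levels have the correct asymptotic coverage.

The general theorem is most useful for larger models. In the next corollary the
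number of parameters is arbitrary, the singular boundaries may lie inside the
support and cross one another, and the links need not be smooth.

\begin{corollary}[Regression and mixture models]
\label{cor:regression}
Let a covariate $\bm z$ have any fixed law on a Euclidean space, and let the
conditional density of $\xv$ be
\[
\sum_{l=1}^La_l(\bm\beta,\bm z)\,p^{(l)}_{g_l(\bm\beta,\bm z)}(\xv),
\qquad\sum_{l=1}^La_l=1 .
\]
Here each $p^{(l)}$ is the $r$GEV family with $k<1/2$, or the $r$-largest kappa
family with $k<1/2$ and $0<h<1/(r+1)$. Suppose that, for $\bm\beta$ in any box, the
functions $a_l$ and $g_l$ are definable in $\R_{\rm an,exp}$ and Lipschitz in
$\bm\beta$ uniformly in $\bm z$, that $a_l$ is bounded away from zero, and that
$g_l$ takes values in a compact subset of the stated parameter range. Then
(A1)--(A4) hold. Hence the conclusions of Theorem~\ref{thm:mle} hold at almost
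every $\bm\beta_0$ that is identifiable in $K$ and has nonsingular information.
\end{corollary}

For bounded covariates, the possible links include linear and log-linear trends,
continuous splines with free knots, and neural networks of fixed architecture
with logistic or rectified linear units.

\section{Proofs}
\label{sec:proofs}

\subsection{A slicing lemma}
\label{sec:slice}

Order the points $(g,\thet)$ of $\R\times\R^d$ lexicographically, with $g$ first.
A point of a definable set $E\subset\R\times\R^d$ is a \emph{corner} of $E$ if it is
the smallest point of $E$ in some neighborhood of itself. Each corner is the
smallest point of $E$ in some rational ball, so there are countably many corners.
By (D1) and (D2), their number is finite, and it is bounded as $E$ runs through a
definable family.

For $J\subset\{1,\ldots,d\}$ and $\bm y\in\R^J$, let
$E_{J,\bm y}=\{(g,\thet)\in E:\thet_J=\bm y\}$. For a Borel set $B\subset\R^d$, put
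\[
N_J(E,B)=\int_{\R^J}\#\{\text{corners $(g,\thet)$ of $E_{J,\bm y}$ with }\thet\in B\}\,d\bm y,
\qquad
N(E,B)=\sum_{|J|\le d-2}N_J(E,B).
\]
The space $\R^\emptyset$ is a point of unit mass. Listed in increasing order, the
corners are definable functions of $\bm y$ and of any parameters of $E$, so the
integrand is jointly Borel. Let
\[
E[g]=\{\thet:(g',\thet)\in E\text{ for some }g'\le g\},
\]
let $\pi_i$ delete the $i$th coordinate of $\thet$, and let $\vol$ denote Lebesgue
measure in the appropriate dimension.

\begin{lemma}[Corners or a large projection]
\label{lem:slice}
Let $E$ be compact and definable, and let $Q$ be a box with half-sides
$\delta_i\le\eps\le1$. If $E[g]$ meets $Q$, then
\begin{equation}
\frac{\eps^2N(E,2Q)}{\vol Q}
+\sum_{i=1}^d\frac{\vol\pi_i(E[g]\cap2Q)}{\vol\pi_iQ}\ge c_d,
\label{eq:slice}
\end{equation}
where $c_d>0$ depends only on $d$.
\end{lemma}

\begin{proof}
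Fix $a_1,\ldots,a_d>0$ and write $a_J=\prod_{i\in J}a_i$. We show by induction on
$d$ that if $\bm z\in E[g]$ and a box $B$ contains
$\bm z+\prod_i[-(d-1)a_i,(d-1)a_i]$, then
\begin{equation}
\sum_{|J|\le d-2}\frac{N_J(E,B)}{a_J}
+\sum_{i=1}^d\frac{\vol\pi_i(E[g]\cap B)}{\prod_{j\ne i}a_j}\ge1 .
\label{eq:slice-induction}
\end{equation}
For $d=1$ the second sum equals $1$. Let $d\ge2$, put
$B_0=\bm z+\prod_i[-a_i,a_i]\subset B$, and let $F$ be a component of
$\{(g',\thet)\in E:g'\le g\}$ that contains a point over $\bm z$. By (D1), $F$ is
compact, relatively open in that set, and path connected.

Suppose that $F$ lies over $B_0$. Its smallest point is a corner of $E$, because
every nearby point of $E$ either belongs to $F$ or has first coordinate greater
than $g$. Hence $N_\emptyset(E,B)\ge1$.

Otherwise, follow a path in $F$ from the point over $\bm z$ until its projection
first reaches the boundary of $B_0$. Some coordinate $\theta_i$ then takes every
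value in an interval of length $a_i$. For each $y$ in this interval there is thus
a point $\bm z'\in E[g]\cap B_0$ with $z_i'=y$. The slice of $B$ at $\theta_i=y$
extends at least $(d-2)a_j$ from $\bm z'$ in each direction $j\ne i$, so the
induction hypothesis applies to the slices of $E$ and $B$ at $\theta_i=y$.
Integrate the resulting inequality over $y$ and divide by $a_i$. By Fubini's
theorem, each term obtained is at most a term of \eqref{eq:slice-induction}, and
no term is used twice. This proves \eqref{eq:slice-induction}.

Now take $a_i=\delta_i/d$ and $B=2Q$. For $|J|\le d-2$ we have
$\prod_{i\notin J}\delta_i\le\eps^2$, so that $1/a_J\le C\eps^2/\vol Q$. This gives
\eqref{eq:slice}.
\end{proof}

The measure $N(E,\cdot)$ depends neither on $Q$ nor on $g$. This is what allows
one finite measure to control all scales at once.

\subsection{The oscillation of the square-root density}
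\label{sec:oscillation}

Assume (A1)--(A3) and fix a box $U\subset\Theta$. Write
$f_{\xv}(\thet)=s_{\thet}(\xv)$ and $S(\xv)=\sup_Uf_{\xv}$, so that $S\in L^2(\nu)$.
Let $\osc_Bf=\sup_Bf-\inf_Bf$. For a box $Q$ with $2Q\subset U$, put
\[
L(Q)(\xv)=\sum_{i=1}^d\frac1{\vol\pi_i(2Q)}\int_{\pi_i(2Q)}
\osc_{\,2Q\cap\pi_i^{-1}(\bm y)}f_{\xv}\,d\bm y .
\]
This is the average oscillation along coordinate lines. For
$\eta\in\{1/2,1/3,\ldots\}$, divide $2Q$ into $(2/\eta)^d$ translates $Q'$ of
$\eta Q$. They satisfy $4Q'\subset4Q$. If $4Q\subset U$, put
\[
\Omega(Q,\eta)(\xv)=\Bigl\{\eta^{d-1}\sum_{Q'}(\osc_{2Q'}f_{\xv})^2\Bigr\}^{1/2}.
\]

\begin{lemma}[Reduction to lines]
\label{lem:lines}
There are Borel measures $m_{\xv}$ on $U$, measurable in $\xv$, with
$m_{\xv}(U)\le CS(\xv)$ and the following property. For every box $Q$ with
half-sides $\delta_i\le\eps\le1$,
\begin{align}
\osc_Qf_{\xv}&\le C\Bigl\{L(Q)(\xv)+\frac{\eps^2m_{\xv}(2Q)}{\vol Q}\Bigr\}
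&&\text{if }2Q\subset U,
\label{eq:osc-bound}\\
W(Q,\eta)(\xv)&\le C\Bigl\{\Omega(Q,\eta)(\xv)+\frac{\eps^2m_{\xv}(2Q)}{\vol Q}\Bigr\}
&&\text{if }4Q\subset U.
\label{eq:mod-bound}
\end{align}
The constants do not depend on $\xv$, $Q$, $\eps$ or $\eta$.
\end{lemma}

\begin{proof}
For $t\ge0$, define
\begin{align*}
E^0_{\xv,t}&=\{0\}\times\{\thet\in U:f_{\xv}(\thet)=t\},\\
E^i_{\xv,t}&=\{(g,\thet):g\ge0,\ \thet\in U,\ \thet+g\bm e_i\in U,\
|f_{\xv}(\thet+g\bm e_i)-f_{\xv}(\thet)|\ge t\},\qquad1\le i\le d,
\end{align*}
and put
\[
m_{\xv}(B)=\sum_{i=0}^d\int_0^{S(\xv)}N(E^i_{\xv,t},B)\,dt .
\]
These sets are compact by (A2). By (A1), their slices form definable families
indexed by $(\xv,t,\bm y)$. The numbers of corners are therefore uniformly bounded,
and $m_{\xv}(U)\le CS(\xv)$.

If $\min_Qf_{\xv}\le t\le\max_Qf_{\xv}$, then $E^0_{\xv,t}[0]$ meets $Q$. Integrate
\eqref{eq:slice} over these $t$. The values that $f_{\xv}$ takes on a segment form
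an interval whose length is the oscillation on that segment. Fubini's theorem
then gives \eqref{eq:osc-bound}.

Let $A_i$ be the largest value of $|f_{\xv}(\thet+g\bm e_i)-f_{\xv}(\thet)|$ with both
points in $Q$ and $0\le g\le\eta\delta_i$. Changing one coordinate at a time shows
that $W(Q,\eta)\le\sum_iA_i$. For $0<t\le A_i$, the set
$F_t=E^i_{\xv,t}[\eta\delta_i]$ meets $Q$. If $F_t$ meets one of the small boxes
$Q'$, then $\osc_{2Q'}f_{\xv}\ge t$. Hence, writing $\Omega=\Omega(Q,\eta)(\xv)$,
\[
\sum_{j=1}^d\frac{\vol\pi_j(F_t\cap2Q)}{\vol\pi_jQ}
\le d\,\eta^{d-1}\#\{Q':\osc_{2Q'}f_{\xv}\ge t\}\le\frac{d\,\Omega^2}{t^2}.
\]
For $(2d/c_d)^{1/2}\Omega<t\le A_i$, the first term of \eqref{eq:slice} must
therefore be at least $c_d/2$. Integration over these $t$ bounds $A_i$ by the
right-hand side of \eqref{eq:mod-bound}.
\end{proof}

Let $\kappa_\eps(\xv)$ be the largest value of $|f_{\xv}(\thet)-f_{\xv}(\thet')|$
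over $\thet,\thet'\in U$ with $\max_i|\theta_i-\theta_i'|\le2\eps$. For
$Q=Q(\thetao,\eps)$ with $4Q\subset U$, put
\[
R_\eps(\xv)=\min\Bigl\{\kappa_\eps(\xv),\ \frac{\eps^2m_{\xv}(4Q)}{\vol Q}\Bigr\}.
\]
The left-hand sides in Lemma~\ref{lem:lines} are at most $\kappa_\eps$. Applying
the lemma to $Q$ and to the boxes $2Q'$, we obtain
\begin{equation}
\begin{gathered}
\osc_Qf\le C\{L(Q)+R_\eps\},\qquad
W(Q,\eta)\le C\{\Omega(Q,\eta)+R_\eps\},\\
\osc_{2Q'}f\le C\{L(2Q')+\eta^{-d}R_\eps\},
\end{gathered}
\label{eq:three-bounds}
\end{equation}
where the argument $\xv$ is suppressed.

\begin{lemma}[The remainder is negligible]
\label{lem:remainder}
If the scale satisfies (S1) and (S2), then $\|R_\eps\|_\nu=o(\eps)$ for almost
every $\thetao$ in the interior of $U$.
\end{lemma}

\begin{proof}
We first show that, for a finite measure $m$ on $U$ and $a>0$, the set
\begin{equation}
\Bigl\{\thet\in\operatorname{int}U:\
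\limsup_{\eps\downarrow0}\frac{m\{4Q(\thet,\eps)\}}{\vol Q(\thet,\eps)}>a\Bigr\}
\label{eq:density-set}
\end{equation}
has outer measure at most $Cm(U)/a$. For each of its points choose
$\eps\le1/2$ for which the ratio exceeds $a$. Vitali's greedy selection, carried
out over dyadic ranges of $\eps$ in decreasing order, gives countably many
disjoint boxes $4Q(\thet_l,\eps_l)$ such that every chosen box $4Q(\thet,\eps)$
meets one of them with $\eps\le2\eps_l$. Then $\|\thet-\thet_l\|\le C\eps_l$ by (S1).
Using (S2) a bounded number of times along the segment from $\thet_l$ to $\thet$
gives $\delta_i(\thet,\eps)\le C\delta_i(\thet_l,\eps_l)$. Thus
$\thet\in CQ(\thet_l,\eps_l)$, and the outer measure of \eqref{eq:density-set} is at
most $C\sum_l\vol Q(\thet_l,\eps_l)\le Cm(U)/a$.

Now define $m^{(j)}=\int\kappa_{1/j}(\xv)\,m_{\xv}\,d\nu(\xv)$ for $j\ge1$. We have
$\kappa_{1/j}\le S$, and $\kappa_{1/j}\to0$ pointwise by (A2). By (A3) and
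dominated convergence,
\[
m^{(j)}(U)\le C\int\kappa_{1/j}S\,d\nu\longrightarrow0 .
\]
The square of a minimum is at most the product of its two entries. Hence, for
$\eps\le1/j$,
\[
\eps^{-2}\|R_\eps\|_\nu^2\le\frac{m^{(j)}\{4Q(\thetao,\eps)\}}{\vol Q(\thetao,\eps)} .
\]
The set of $\thetao$ with $\limsup_{\eps\downarrow0}\eps^{-2}\|R_\eps\|_\nu^2>a$
therefore has outer measure at most $Cm^{(j)}(U)/a$ for every $j$. It is a null
set for each $a>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

The interiors of countably many boxes cover $\Theta$, so it suffices to treat one
box $U$. Take $\delta_i(\thet,\eps)=\eps$, which satisfies (S1) and (S2). Let
$M(\cdot,\xv)$ be the Hardy--Littlewood maximal function of
$\thet\mapsto\|\dot s_{\thet}(\xv)\|\mathbf 1_U(\thet)$. The $L^2$ maximal inequality
\citep[Chapter~I]{Stein1970} and (A4) give
\[
\int\!\!\int_UM(\thet,\xv)^2\,d\thet\,d\nu(\xv)
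\le C\int_U\!\int\|\dot s_{\thet}\|^2\,d\nu\,d\thet<\infty .
\]
By Fubini's theorem, (D3) and Lemma~\ref{lem:remainder}, almost every $\thetao$ in
the interior of $U$ has three properties: $M(\thetao,\cdot)$ and $\dot s_{\thetao}$
are square integrable; $f_{\xv}$ is differentiable at $\thetao$ for $\nu$-almost
every $\xv$; and $\|R_\eps\|_\nu=o(\eps)$. Fix such a point.

On every segment, $f_{\xv}$ is continuous, and it is continuously differentiable
outside a finite set. Its oscillation is therefore at most the integral of the
absolute value of its derivative along the segment. On almost every coordinate
line, this derivative is almost everywhere a component of $\dot s$, by (D3). Thus
\[
L\{Q(\thetao,\eps)\}(\xv)\le C\eps^{1-d}\int_{2Q(\thetao,\eps)}\|\dot s_{\thet}(\xv)\|\,d\thet
\le C\eps M(\thetao,\xv).
\]
Put
\begin{equation}
\rho_\eps=\sup_{\|\bm h\|\le\eps}|s_{\thetao+\bm h}-s_{\thetao}-\bm h^T\dot s_{\thetao}|
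\label{eq:rho}
\end{equation}
and $G=CM(\thetao,\cdot)+\|\dot s_{\thetao}\|\in L^2(\nu)$. The first bound in
\eqref{eq:three-bounds} gives $\rho_\eps\le\eps G+CR_\eps$, and so
\[
\rho_\eps/\eps\le\min(\rho_\eps/\eps,\,G)+CR_\eps/\eps .
\]
The first term tends to zero almost everywhere, and hence in $L^2(\nu)$ by
dominated convergence. The second tends to zero in $L^2(\nu)$ by the choice of
$\thetao$. This is \eqref{eq:strong}. \qed

\subsection{Proof of Theorem~\ref{thm:mle}}

Write $P=P_{\thetao}$ and $\Gn f=n^{-1/2}\sum_i\{f(\Xv_i)-Pf\}$. On
$\{s_{\thetao}>0\}$, put $w_{\thet}=s_{\thet}/s_{\thetao}-1\ge-1$. Whatever the
supports are, $Pw_{\thet}=-H^2(\thet,\thetao)/2$, so
\begin{equation}
2\sum_{i=1}^nw_{\thet}(\Xv_i)=2\sqrt n\,\Gn w_{\thet}-nH^2(\thet,\thetao).
\label{eq:w-sum}
\end{equation}
Cover $K$ by finitely many boxes in $\Theta$. By (A1), (D1) and (D4), the functions
$w_{\thet}$, $w_{\thet}-w_{\thet'}$ and
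$w_{\thet}-\frac12(\thet-\thetao)^T\score_{\thetao}$, with $\thet,\thet'\in K$, form a
VC-subgraph class. Theorems~2.6.7 and~2.14.1 of \citet{vanderVaartWellner1996}
give one constant $C$ such that, for all $n$ and every subclass $\mathcal F$ with
envelope $F$,
\begin{equation}
\Ep\sup_{f\in\mathcal F}|\Gn f|\le C(PF^2)^{1/2}.
\label{eq:vc}
\end{equation}

\begin{lemma}[Rate of convergence]
\label{lem:rate}
Assume (A1)--(A3). Let $Q_\eps\subset K$, $0<\eps\le\eps_0$, be increasing boxes
containing $\thetao$. Suppose that $\|\osc_{Q_\eps}f\|_\nu\le C\eps$ and that
$H(\thet,\thetao)\ge c\eps$ on $K\setminus Q_\eps$. Then, for
$0<M\le\eps_0\sqrt n/2$,
\[
\Pr\{\Lambda_n(\thet)\ge0\text{ for some }\thet\in K\setminus Q_{M/\sqrt n}\}
\le C/M .
\]
\end{lemma}

\begin{proof}
We have $\Lambda_n(\thet)=2\sum_i\log\{1+w_{\thet}(\Xv_i)\}\le2\sum_iw_{\thet}(\Xv_i)$.
By \eqref{eq:w-sum}, $\Lambda_n(\thet)\ge0$ implies
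$2\Gn w_{\thet}\ge\sqrt nH^2(\thet,\thetao)$. By \eqref{eq:vc} and Markov's
inequality, this occurs somewhere in $Q_{2\eps}\setminus Q_\eps$ with probability
at most $C/(\sqrt n\eps)$. With the envelope from (A3), it occurs somewhere in
$K\setminus Q_{\eps_0/2}$ with probability at most $C/\sqrt n$. Sum over
$\eps=2^jM/\sqrt n\le\eps_0/2$, $j\ge0$.
\end{proof}

By \eqref{eq:strong}, the model is DQM at $\thetao$. Hence $P\score_{\thetao}=0$
\citep[Theorem~7.2]{vanderVaart1998} and
$H^2(\thetao+\bm h,\thetao)=\frac14\bm h^TI(\thetao)\bm h+o(\|\bm h\|^2)$. The distance
$H(\cdot,\thetao)$ is continuous by (A2) and (A3), and it vanishes on $K$ only at
$\thetao$. Therefore $H(\thet,\thetao)\ge c\|\thet-\thetao\|$ on $K$. Together with
\eqref{eq:strong}, this shows that Lemma~\ref{lem:rate} applies to cubes of
half-side $\eps$. So $\that$, and likewise a maximizer under the constraint in
(iii), lies within $O_p(n^{-1/2})$ of $\thetao$.

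Let $\eps=M/\sqrt n$ and $\thet=\thetao+\bm u/\sqrt n$ with $\|\bm u\|\le M$. By
\eqref{eq:rho},
\[
\Bigl|w_{\thet}-\frac{\bm u^T\score_{\thetao}}{2\sqrt n}\Bigr|\le F_n:=\frac{\rho_\eps}{s_{\thetao}},
\qquad nPF_n^2\longrightarrow0 .
\]
Thus $\sum_iF_n(\Xv_i)^2=o_p(1)$, and also
$\max_i\|\score_{\thetao}(\Xv_i)\|=o_p(\sqrt n)$. It follows that, uniformly in $\bm u$,
\[
\max_i|w_{\thet}(\Xv_i)|=o_p(1),\qquad
\sum_iw_{\thet}(\Xv_i)^2=\tfrac14\bm u^TI(\thetao)\bm u+o_p(1).
\]
By \eqref{eq:w-sum} and \eqref{eq:vc} with envelope $F_n$, again uniformly,
\[
2\sum_iw_{\thet}(\Xv_i)=\bm u^T\bm\Delta_n-\tfrac14\bm u^TI(\thetao)\bm u+o_p(1).
\]
The expansion $2\log(1+w)=2w-w^2+O(|w|^3)$ now gives (i). Comparing (i) at the two
tight points $\sqrt n(\that-\thetao)$ and $I(\thetao)^{-1}\bm\Delta_n$ gives (ii).

For (iii), the rescaled constraint sets converge on bounded sets to the kernel of
the derivative of $\psi$ at $\thetao$. By (i) and the tightness of both maximizers,
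the statistic is, up to $o_p(1)$, the squared distance from
$I(\thetao)^{-1}\bm\Delta_n$ to this kernel in the metric $I(\thetao)$. Its limit
is $\chi^2_l$. \qed

\subsection{Proof of Theorem~\ref{thm:nonregular}}

Let $\thetao$ satisfy the conclusion of Lemma~\ref{lem:remainder}, and write
$Q=Q(\thetao,\eps)$ and $\delta_i=\delta_i(\thetao,\eps)$, with $\eps$ small. By (S1)
and (S2), there is a fixed $M$ such that $\delta_i(\thet,M\eps)\ge8\delta_i$ for all
$\thet\in4Q$. Then (S3), applied with $M\eps$, gives
\[
H^2(\thet,\thet+t\delta_i\bm e_i)\le C\eps^2|t|^\alpha
\qquad\text{if both points lie in }4Q .
\]
Consider a segment of length $8\eta\delta_i$ in $4Q$, parallel to $\bm e_i$. By
continuity, the oscillation of $f_{\xv}$ on it is at most twice the sum over
$l\ge0$ of the largest of its $2^l$ dyadic increments of level $l$. Bounding a
squared maximum by a sum of squares, we see that the $L^2(\nu)$ norm of this
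oscillation is at most
\[
C\sum_{l\ge0}\{2^l\eps^2(\eta2^{-l})^\alpha\}^{1/2}\le C\eps\eta^{\alpha/2},
\]
because $\alpha>1$. Minkowski's inequality gives
$\|L(2Q')\|_\nu\le C\eps\eta^{\alpha/2}$. For fixed $\eta$,
\eqref{eq:three-bounds} and Lemma~\ref{lem:remainder} now yield
\[
\limsup_{\eps\downarrow0}\eps^{-2}\|W(Q,\eta)\|_\nu^2
\le C\eta^{d-1}(2/\eta)^d\eta^\alpha\le C\eta^{\alpha-1},
\]
which proves \eqref{eq:modulus}.

From now on assume only (S1) and \eqref{eq:modulus} at $\thetao$. Since
$\osc_Qf\le\lceil2/\eta\rceil W(Q,\eta)$, we have $\|\osc_Qf\|_\nu\le C\eps$ for
small $\eps$.

(i) Let $M\ge1$, $\eps=M/\sqrt n$ and $Q=Q(\thetao,\eps)$. By (S1),
$\thet=\thetao+D_n\bm u$ lies in $Q$ for $\bm u\in[-M,M]^d$. Write
\[
Z_n(\bm u)^{1/2}=e^{A_n(\bm u)}B_n(\bm u),\qquad
A_n(\bm u)=\sum_iw_{\thet}(\Xv_i),\qquad
B_n(\bm u)=\prod_i\chi\{w_{\thet}(\Xv_i)\},
\]
where $\chi(w)=(1+w)e^{-w}$. For $w\ge-1$ we have $0\le\chi(w)\le1$ and
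$|\chi'(w)|\le e|w|$. Take suprema over $\bm u,\bm u'\in[-M,M]^d$ with
$\max_i|u_i-u_i'|\le\eta$, and write $W=W(Q,\eta)$. From \eqref{eq:w-sum},
\eqref{eq:vc} and the Cauchy--Schwarz inequality,
\begin{align*}
\Ep\sup|A_n(\bm u)-A_n(\bm u')|&\le C\sqrt n\,\|W\|_\nu+n\|W\|_\nu\|\osc_Qf\|_\nu,\\
\Ep\sup|B_n(\bm u)-B_n(\bm u')|&\le e\,n\|W\|_\nu\|\osc_Qf\|_\nu .
\end{align*}
By \eqref{eq:modulus}, both bounds tend to zero as $n\to\infty$ and then
$\eta\downarrow0$. Since $A_n(\bm0)=0$ and $B_n(\bm0)=1$, both processes are
asymptotically tight, and so is $Z_n$.

(ii) By Lemma~\ref{lem:rate}, $\that\in Q(\thetao,M/\sqrt n)$ with probability at
least $1-C/M$. It remains to show that
$\delta_i(\thetao,M\eps)\le C_M\delta_i(\thetao,\eps)$ for small $\eps$. By
\eqref{eq:modulus}, there is $\eta\in(0,1)$ such that the point
$\thetao+\eta\delta_i(\thetao,M\eps)\bm e_i$ is at Hellinger distance less than
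$c\eps$ from $\thetao$ for all small $\eps$. By the assumed lower bound, it lies in
$Q(\thetao,\eps)$. So we may take $C_M=1/\eta$.

(iii) This follows from (i), (ii) and the argmax theorem
\citep[Theorem~3.2.2]{vanderVaartWellner1996}. \qed

\subsection{Proof of Proposition~\ref{prop:exceptional}}

(i) In the location family, \eqref{eq:strong} or \eqref{eq:modulus} holds at some
$\bm\tau$, by Theorem~\ref{thm:strong} or Theorem~\ref{thm:nonregular}. By
translation invariance it holds at every $\bm\tau$. Write
\[
s_{(\bm\tau,\bm\beta)}=s_{(\bm\tau,\bm\beta_0)}
+(\bm\beta-\bm\beta_0)^T\nabla_{\bm\beta}s_{\thetao}+\Psi_{\thet}.
\]
By \eqref{eq:beta-lipschitz}, $\|\nabla_{\bm\beta}s_{\thetao}\|\le\Gamma$ and
$\sup_{\|\thet-\thetao\|\le\eps}|\Psi_{\thet}|\le2\eps\Gamma$. By differentiability at
$\thetao$, this supremum is $o(\eps)$ almost everywhere, and hence in $L^2(\nu)$.
The linear term contributes nothing to \eqref{eq:strong} and at most
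$C\eta\|\Gamma\|_\nu$ to the upper limit in \eqref{eq:modulus}. Both claims follow.

(ii) We use the theorem of \citet{ComteLionRolin2000}: in a globally subanalytic
family of sets, the volume is finite on a globally subanalytic set of parameters,
and there it is a function definable in $\R_{\rm an,exp}$. Apply it to the regions
under the graphs of $\|\dot s_{\thetao}\|^2$ and $\rho_\eps^2$, with parameters
$(\thetao,\eps)$. By (D1), the part of the exceptional set in the interior of a box
is definable in $\R_{\rm an,exp}$. It is a null set, so a cell decomposition of it
\citep[Chapters~3 and~7]{vandenDries1998} contains no open cell. \qed

\section{Discussion}
\label{sec:discussion}

The proof shows why two moments of the score suffice in every dimension. If a
function of bounded complexity changes appreciably within a cube of side $\eps$,
then either it changes on a fixed fraction of the coordinate lines through a
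slightly larger cube, or the cube is close to a set of codimension two. Changes
along lines are controlled by the Fisher information, as they are for one
parameter. The $\eps$-neighborhood of a set of codimension two has volume of order
$\eps^2$, which is exactly the order of the squared Hellinger distance, and
continuity of the density improves $O(\eps^2)$ to $o(\eps^2)$. The model in
Proposition~\ref{prop:sharp}(i) escapes this argument because the number of peaks
of a single likelihood factor is unbounded.

An exceptional null set is familiar in efficiency theory, since the information
bound itself can be beaten on such a set. It does matter for a test of a
prescribed null hypothesis. There one should use
Proposition~\ref{prop:exceptional} or verify \eqref{eq:strong} directly. For the
same reason, our theorems do not contain results that hold at a given point under
additional hypotheses, such as Proposition~2.1 of \citet{BucherSegers2017}.

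We have treated correctly specified models, independent and identically
distributed observations, and maximization over a compact set. Condition (A2)
excludes densities that jump at the boundary, for which see
\citet{HiranoPorter2003} and \citet{ChernozhukovHong2004}. We assume no second
derivatives and make no claim about the observed information;
Theorem~\ref{thm:mle}(iii) provides confidence regions that do not need it.

\section{Conclusion}
\label{sec:conclusion}

For a continuous definable model with an integrable envelope, locally integrable
Fisher information yields the classical theory of the maximum likelihood
estimator at almost every identifiable point with nonsingular information,
however the support moves and however many parameters there are. In non-regular
models, the Hellinger distance plays the same role as soon as its exponent
exceeds one. For the $r$GEV model, the estimator is efficient throughout the range
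in which the model is DQM.

\appendix

\section*{Appendices}
Appendix~\ref{sec:app-rlargest} proves Corollaries~\ref{cor:rgev}
and~\ref{cor:regression}, and Appendix~\ref{sec:app-examples} proves
Proposition~\ref{prop:sharp}.

\section{Verification for $r$-largest models}
\label{sec:app-rlargest}

We take three facts from \citet{ParkShinPark2026}. Under \eqref{eq:rgev}, the
$T_j$ are the first $r$ arrival times of a unit-rate Poisson process. On
$\{k<1/2\}$ the information is finite, continuous and positive definite. Finally,
uniformly on compact parameter sets,
\begin{equation}
\|\nabla_{\thet}\log T_j\|\le C\max(1,T_j^{-k})(1+|\log T_j|)^2 .
\label{eq:D-bound}
\end{equation}

All envelopes come from one estimate. If $t=T_{\thet}(x)$, then
$x=\mu+\sigma(1-t^k)/k$, so $1+|x|\le C\max(1,t^k)(1+|\log t|)$ on compact parameter
sets. Hence, for any $c,M>0$, there are $C,\eta>0$ such that, on such a set,
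\begin{equation}
\min(t,1)^{c+\max(-k,0)}(1+t)^M(1+|\log t|)^Me^{-ct}\le C(1+|x|)^{-1-\eta}.
\label{eq:envelope}
\end{equation}

The $r$GEV density satisfies (A1), and
$p_{r,\thet}\le C\prod_jT_j^{1-k}e^{-T_j/r}$. On compact subsets of
$\{\sigma>0,\ k<1\}$, \eqref{eq:envelope} applies to each factor, which gives (A3).
If $\thet$ approaches a value at which $\xv$ leaves the support, then some $T_j$
tends to $0$ or $\infty$. The corresponding factor tends to zero and the others are
bounded, so (A2) holds.

\begin{proof}[Proof of Corollary~\ref{cor:rgev}]
Along any segment, $s_{\thet}(\xv)$ is continuous and piecewise continuously
differentiable. A bound on its gradient inside the support is therefore a
Lipschitz bound.

(i) Let $k_0<1/3$. By \eqref{eq:D-bound},
\[
\|\dot s_{\thet}\|^2\le C\prod_{j=1}^r
T_j^{1-k}\max(1,T_j^{-2k})(1+T_j)^2(1+|\log T_j|)^4e^{-T_j/r}.
\]
By \eqref{eq:envelope}, this has an integrable envelope near $\thetao$.
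Proposition~\ref{prop:exceptional}(i), with $\bm\tau$ absent, gives strong DQM.

For $0<k_0<1$, use the coordinates $\tau=\omega$ and $\bm\beta=(\sigma,k)$, in which
$T_j=\{k(\omega-x_j)/\sigma\}^{1/k}$. Then $\omega$ is a location parameter, with
$A=(1,\ldots,1)^T$, and $\|\nabla_{\bm\beta}\log T_j\|\le C(1+|\log T_j|)$. By
\eqref{eq:envelope}, $\|\nabla_{\bm\beta}s_{\thet}\|^2$ has an integrable envelope
near $\thetao$, so \eqref{eq:beta-lipschitz} holds. For $k_0<1/2$ the location
family has finite information, and Proposition~\ref{prop:exceptional}(i) again
gives strong DQM. This property is preserved by a smooth change of coordinates.
The parameter is identified by the law of the maximum, so Theorem~\ref{thm:mle}
applies for every $k_0<1/2$.

(ii) Keep the coordinates $(\omega,\bm\beta)$. Let $H_0(t)$ be the Hellinger distance
between $(\omega_0,\bm\beta_0)$ and $(\omega_0+t,\bm\beta_0)$. We claim that, as
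$t\downarrow0$,
\begin{equation}
H_0^2(t)\asymp t^2\int_t^1y^{1/k_0-3}\,dy\asymp
\begin{cases}
t^2\log(e/t),&k_0=1/2,\\
t^{1/k_0},&1/2<k_0<1.
\end{cases}
\label{eq:H0}
\end{equation}
The distance $Y$ from the maximum to the endpoint has a density $\varphi$ with
$\varphi(y)\asymp y^{1/k_0-1}$ and $(\varphi^{1/2})'(y)\asymp y^{(1/k_0-3)/2}$ near
zero. Passing to the law of the maximum does not increase the Hellinger distance,
which gives the lower bound. For the upper bound, the set $\{x_1\ge\omega_0-t\}$ has
probability $O(t^{1/k_0})$ under both laws. The score for $\omega$ is bounded by
$C(1+T_r)/Y$. By the Cauchy--Schwarz inequality, the complement therefore
contributes at most $Ct^2\Ep\{(1+T_r)^2Y^{-2};Y>t\}$. Since $T_r-T_1$ is independent
of $Y$, this has the order in \eqref{eq:H0}.

The location family thus has the admissible scale $\eps\{\log(e/\eps)\}^{-1/2}$ if
$k_0=1/2$, and $\eps^{2k_0}$ otherwise. By Proposition~\ref{prop:exceptional}(i),
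\eqref{eq:modulus} holds at $\thetao$.

It remains to check the lower bound in Theorem~\ref{thm:nonregular}(ii). The
components of $\nabla\log T_{\thetao}(x)$ span the functions $1/y$, $1$ and $\log y$
of $y=\omega_0-x$. So the values of the GEV distribution function at three suitable
points have a nonsingular Jacobian at $\thetao$. With identifiability, this gives
$H(\thet,\thetao)\ge c\|\thet-\thetao\|$ on $K$. Near $\thetao$,
\eqref{eq:beta-lipschitz} then gives
\[
H_0(|\omega-\omega_0|)\le H(\thet,\thetao)+C\|\bm\beta-\bm\beta_0\|\le CH(\thet,\thetao).
\]
These two bounds and \eqref{eq:H0} show that $H(\thet,\thetao)\ge c\eps$ on
$K\setminus Q(\thetao,\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regression}]
For the kappa family, $(1-ht)_+^{1/h-r}$ is continuous and at most
$e^{-(1-rh)t}$. So (A1)--(A3) follow as above. The $T_j$ have a joint density
proportional to $(1-ht_r)^{1/h-r}$ on the bounded set $0<t_1<\cdots<t_r<1/h$. By
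\eqref{eq:D-bound}, the score is bounded by
\[
C\sum_{j=1}^r\max(1,T_j^{-k})(1+|\log T_j|)^2+\frac C{1-hT_r}.
\]
The information is therefore locally bounded when $2k<1$ and $1/h-r>1$.

Let $\nu$ be the product of Lebesgue measure and the law of $\bm z$. The mixture
inherits (A1)--(A3) from its components. Its square root is the Euclidean norm of
the vector with entries $v_l=(a_l\,p^{(l)}_{g_l})^{1/2}$. By (D3), $a_l$ and $g_l$
are differentiable in $\bm\beta$ at almost every $(\bm\beta,\bm z)$. At such a point,
$v_l$ is differentiable for almost every $\xv$, and
$\|\dot s_{\bm\beta}\|^2\le\sum_l\|\nabla_{\bm\beta}v_l\|^2$. By the chain rule, the
integral of the right-hand side over $\xv$ is bounded, locally in $\bm\beta$ and
uniformly in $\bm z$. This gives (A4).
\end{proof}

\section{The two counterexamples}
\label{sec:app-examples}

In both examples the observation is $(\bm Y,\bm Z,V)$. Here
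$\bm Y\sim N_d(\thet,\mathrm{Id})$ is independent of $(\bm Z,V)$, the law of $\bm Z$
is fixed, and
\[
\Pr(V=\pm1\mid\bm Z)=\tfrac12\{1\pm b(\thet,\bm Z)\},\qquad0\le b\le\tfrac12,
\]
with $b$ continuously differentiable in $\thet$. We absorb the law of $\bm Z$ into
$\nu$. The model is identifiable, satisfies (A2) and (A3), and has information
\[
I(\thet)=\mathrm{Id}+\Ep\frac{\nabla b\,\nabla b^T}{1-b^2}.
\]
If this is finite and continuous, the model is DQM everywhere
\citep[Lemma~7.6]{vanderVaart1998}. We use the local coordinate
$\bm u=\sqrt n(\thet-\thetao)$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(i)]
Points have zero capacity in the plane. Hence there are smooth
$\mathbb Z^2$-periodic functions $b_j:\R^2\to[0,1/2]$, $j\ge1$, that equal $1/2$ on
$\mathbb Z^2$, vanish at distance $1/8$ or more from $\mathbb Z^2$, and satisfy
$\int_{[0,1]^2}\|\nabla b_j\|^2\le2^{-j-1}$. Let $n_0=1$, and let the integers
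$n_j\ge2^jn_{j-1}$ be chosen as described below. Let $\bm Z=(J,\bm\xi)$ have
independent components, with $\bm\xi$ uniform on $[0,1)^2$, $\Pr(J=j)=1/n_j$ for
$j\ge1$, and $J=0$ otherwise. With $b_0=0$, put
\[
b(\thet,\bm Z)=b_J(\sqrt{n_J}\,\thet-\bm\xi).
\]
The information is a constant matrix $I$ with
$\mathrm{Id}\preceq I\preceq2\,\mathrm{Id}$.

Let $\Lambda^{(j)}_n(\bm u)$ be the local log-likelihood ratio in which the factors
for $V$ are omitted when $J\ge j$. It is the log-likelihood ratio of a model that is
determined by $n_1,\ldots,n_{j-1}$ and whose log-density has bounded second and
third derivatives. Let $I_j$ be its information and $\bm\Delta_n^{(j)}$ its
normalized score sum. The joint law of $\Lambda^{(j)}_n$ and $\bm\Delta^{(j)}_n$ does
not depend on $\thetao$. By Taylor's formula, we can choose $n=n_j$ so large that,
with probability at least $1-1/j$,
\[
\sup_{\|\bm u\|\le j}\bigl|\Lambda_n^{(j)}(\bm u)-\bm u^T\bm\Delta^{(j)}_n
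+\tfrac12\bm u^TI_j\bm u\bigr|\le1/j .
\]
Put $\bm u_j=I_j^{-1}\bm\Delta^{(j)}_{n_j}$. The omitted part of the score has
covariance $I-I_j\to0$, so $\bm u_j=I^{-1}\bm\Delta_{n_j}+o_p(1)$.

Take $n=n_j$ and let $j\to\infty$. With probability tending to $e^{-1}$, exactly one
observation has $J=j$ and none has $J>j$. Condition on all values of $J$ and on the
data entering $\Lambda_n^{(j)}$. For that one observation, $\bm\xi$ is still uniform,
and $V=1$ has probability at least $1/2$ given $\bm\xi$. So, with conditional
probability at least $3\pi/32$, we have $V=1$ and the distance from $\bm u_j$ to the
lattice $\bm\xi-\sqrt n\,\thetao+\mathbb Z^2$ lies between $1/4$ and $1/2$.

On this event, the full log-likelihood ratio equals $\Lambda_n^{(j)}$ on the disc of
radius $1/8$ about $\bm u_j$. Its value at the nearest lattice point exceeds its
supremum over this disc by at least $\log(3/2)-1/4-o_p(1)$, and
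$\log(3/2)>1/4$. With probability bounded away from zero, the MLE therefore lies
outside the disc. This contradicts \eqref{eq:efficient}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(ii)]
Let $\bm Z$ have density $(2\pi\|\bm z\|)^{-1}$ on the unit ball of $\R^3$, and put
\[
b(\thet,\bm z)=\frac12\Bigl(1-\frac{16\|\thet-\bm z\|^2}{\|\bm z\|^4}\Bigr)_+^2,
\qquad b(\thet,\bm0)=0 .
\]
Then (A1) holds. The set of $\bm z$ with $b(\thet,\bm z)>0$ has probability
$O(\|\thet\|^5)$, and on it $\|\nabla b\|\le C\|\thet\|^{-2}$. Hence
$I(\thet)=\mathrm{Id}+O(\|\thet\|)$ near $\bm0$. Elsewhere $I$ is continuous by
dominated convergence, so (A4) holds.

At $\thetao=\bm0$, the variables $\bm Y$, $\bm Z$ and $V$ are independent,
$\bm\Delta_n=n^{-1/2}\sum_i\bm Y_i$, and the local log-likelihood ratio is
\[
\bm u^T\bm\Delta_n-\tfrac12\|\bm u\|^2+\sum_{i=1}^n\log\{1+V_ib(\bm u/\sqrt n,\bm Z_i)\}.
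\]
The points $\bm u_i=\sqrt n\bm Z_i$ converge to a Poisson process with intensity
$(2\pi\|\bm u\|)^{-1}$. The $i$th summand is supported in the ball about $\bm u_i$ of
radius $\|\bm u_i\|^2/(4\sqrt n)\le\|\bm u_i\|/4$.

With probability bounded away from zero, $\|\bm\Delta_n\|\le1$, exactly one point
$\bm u_i$ lies within distance $1$ of $\bm\Delta_n$, its distance is between $1/4$ and
$1/2$, and $V_i=1$. For large $n$, the sum then vanishes on the ball of radius $1/8$
about $\bm\Delta_n$ and equals $\log(3/2)$ at $\bm u_i$. The quadratic part at
$\bm u_i$ is within $1/8<\log(3/2)$ of its maximum. So the MLE lies outside the
ball, and \eqref{eq:efficient} fails.
\end{proof}

\end{document}
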